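# Polylogarithmic-Size Abstractions of the Intersampling Times of Stable Stochastic Linear Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delimpaltadakis, Laurenti and Mazo bound metrics on the sampling behaviour of stochastic linear periodic event-triggered control (PETC) by partitioning the state space and constructing an Interval Markov Chain (IMC). We study how far this can be improved for metrics that depend only on the intersampling times. We keep their assumptions (Lebesgue sampling, controllable Gaussian noise, a compact initial set), and assume that the loop is stable when sampled at every check. First, unless the controller is deadbeat, every finite partition gives only the trivial lower bound on the long-run average intersampling time. Second, we construct an IMC whose states are noisy measurements and whose initial state is random. For a fixed $n$-dimensional system it has $O(\log^{2n+1}(1/\eta))$ states, and it bounds the probability of any event on $N$ consecutive intersampling times, at any time, to within $N\eta$. Hence it bounds average rewards uniformly over all horizons. Third, for a generic closed-loop matrix, almost every threshold and an initial set with interior, every IMC with this guarantee needs $\log^{n-o(1)}(1/\eta)$ states.

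## 1 Introduction

In Event-Triggered Control (ETC), the sensors transmit only when a triggering condition holds, so the network traffic is an output of the closed loop. To assess a design, one needs guaranteed bounds on quantities such as the average intersampling time or the probability of a sampling pattern.

One line of work obtains such quantities analytically. For stochastic systems, [2] does so under deadbeat control. Another line constructs finite abstractions, for example [3] for deterministic systems. Delimpaltadakis, Laurenti and Mazo [1] brought abstractions to stochastic linear PETC, without restricting the controller. They partition a compact set, make its exterior absorbing, and prove that the resulting IMC bounds cumulative, average and multiplicative rewards. They do not determine how many states a given accuracy requires. Moreover, absorption makes their bounds on averages deteriorate as the horizon grows.

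For general stochastic systems, the standard error bounds are polynomial in the cell diameter [4], [5]. Partition-free abstractions of incrementally stable systems appear in [6]. Recently, [7] gave conditions for convergence under refinement, on compact safe sets and finite horizons, and [8] proved size lower bounds for abstractions of deterministic state trajectories. Closest to our construction are the approximation of diffusions by finite hidden Markov models [9], and the logarithmic size bounds for Gaussian mixtures in [10], whose lower bounds also rest on low-rank approximation. Neither provides sound IMCs. The smoothness used in [10] is also missing here, because the PETC transition density jumps across the boundary of a box that moves with the state.

In this work, we consider the systems of [1] under a stability assumption. We study metrics that depend only on intersampling times, as in Examples 1 and 3 of [1]. Our main observation is that a *noisy measurement* of the state suffices to simulate the next intersampling time *exactly*, together with a slightly noisier measurement of the next state. The lost precision is recovered whenever the maximum intersampling time is reached. Noisy measurements, unlike states, can be placed on a lattice with an exponentially small probability of failure.

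For a fixed stable $n$-dimensional system, our contributions are:

- **A limit of partitioning (Theorem 4.1).** Some finite partition certifies a non-trivial long-run average intersampling time if and only if the controller is deadbeat. Otherwise, keeping the bound away from the trivial one at horizon $N$ takes $\Theta(\log\log N)$ cells.
- **A polylogarithmic abstraction (Theorem 5.3).** An IMC with $O(\log^{2n+1}(1/\eta))$ states and a random initial state is sound and has accuracy $\eta$ per event, at all times.
- **A lower bound (Theorem 6.1).** For a generic closed-loop matrix, almost every threshold and an initial set with interior, any such IMC needs $\log^{n-o(1)}(1/\eta)$ states.

We do not determine the exact exponent between $n$ and $2n+1$. The construction combines three known ideas: comparison of Gaussian experiments [11], intertwining of Markov processes [12], and discrete Gaussian convolution [13].

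## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$. The Gaussian law is $\mathcal N(\mu,\Sigma)$, with density $\mathcal N(z|\mu,\Sigma)$. Distances between laws are in total variation. The constants $c,C>0$ and $\kappa\in(0,1)$ may change from line to line. They depend only on the system and the initial set, as do the constants in $O(\cdot)$.

### 2.2 Rewards over Paths

For a sequence $s_1,s_2,\dots$ and a reward $R$ with values in $[0,1]$, let
$$g_{\rm cum,N}=\sum_{i=1}^N\gamma^{i-1}R(s_i),\qquad g_{\rm avg,N}=\frac1N\sum_{i=1}^NR(s_i),\qquad g_{\rm mul,N}=\prod_{i=1}^NR(s_i),$$
where $\gamma\in[0,1]$.

### 2.3 Interval Markov Chains (IMCs)

An IMC consists of a finite set $Q$ and functions $\check P\le\hat P$ on $Q\times Q$. A distribution $p$ on $Q$ is *feasible* at $q$ if $\check P(q,\cdot)\le p\le\hat P(q,\cdot)$, and each state must have one. An *adversary* $\pi$ assigns to each finite path a distribution that is feasible at its last state. The extreme expectations of the rewards above, over all adversaries, are computed by value iteration [14].

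## 3 The Traffic of Stochastic PETC: Framework and Problem Statement

### 3.1 Linear Stochastic PETC Systems

Let $x\in\mathbb R^n$ be the last transmitted measurement. Until the next transmission,
$$d\zeta=A\zeta\,dt+BKx\,dt+B_w\,dW,\qquad\zeta(0)=x.$$
We take the checking period as the unit of time, and put
$$F=e^A,\quad M=F+\int_0^1e^{At}dt\,BK,\quad D=M-I,\quad\Sigma=\int_0^1e^{At}B_wB_w^\top e^{A^\top t}dt.$$
The errors $e_k=\zeta(k)-x$ satisfy
$$e_0=0,\qquad e_k=Fe_{k-1}+Dx+\xi_k,\tag{1}$$
with independent $\xi_k\sim\mathcal N(0,\Sigma)$. Let $\Phi=[-\epsilon,\epsilon]^n$. The intersampling time and the next measurement are
$$\tau=\min\{\bar k,\min\{k:e_k\notin\Phi\}\},\qquad x'=x+e_\tau=Mx+Fe_{\tau-1}+\xi_\tau.\tag{2}$$
We call $\tau=\bar k$ a *timeout*. Write $T_s(x,E)=\mathbb P(\tau=s,\,x'\in E)$ and $T=\sum_sT_s$.

**Assumption 1.** Throughout, we assume:

1. $(A,B_w)$ is controllable, so that $\Sigma\succ0$.
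2. $\epsilon>0$, $\bar k\ge2$, and the set $X$ of initial conditions is compact.
3. $M$ has spectral radius less than one.

The controller is *deadbeat* if $M^n=0$. By item 3, there are a norm $\|\cdot\|$ and $\rho\in(0,1)$ with $\|Mx\|\le\rho\|x\|$. Since $e_{\tau-1}\in\Phi$,
$$\|x'-Mx\|\le Z:=C+\max_{k\le\bar k}\|\xi_k\|,\qquad\mathbb P(Z>r)\le Ce^{-cr^2}.\tag{3}$$

### 3.2 Traffic Abstractions and Their Accuracy

Iterating (2) from $x_0=x$ gives the sampling behaviour $(x_i,s_i)_{i\ge1}$, with law $\mathbb P_x$. We call $(s_i)_{i\ge1}$ the *traffic*.

**Definition 3.1 (Traffic abstraction).** A traffic abstraction is an IMC with a label in $\{1,\dots,\bar k\}$ on each state, and an initial distribution $\iota(x)$ for each $x\in X$. A run starts from $q_0\sim\iota(x)$ and outputs the labels $\tilde s_1,\tilde s_2,\dots$ of $q_1,q_2,\dots$.

- It is *sound* if, for each $x\in X$, some adversary gives the output exactly the law of the traffic from $x$.
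- It has *width at most $\eta$* if, for all $x\in X$, $j\ge0$, $N\ge1$ and $g:\{1,\dots,\bar k\}^N\to[0,1]$,
$$\sup_\pi\mathrm E^x_\pi[g(\tilde s_{j+1},\dots,\tilde s_{j+N})]-\inf_\pi\mathrm E^x_\pi[g(\tilde s_{j+1},\dots,\tilde s_{j+N})]\le N\eta.$$

Soundness places every expected reward of the traffic between the IMC's lower and upper bounds, as in [1, Theorem 4.1]. With width $\eta$, these bounds differ by at most $\eta\sum_{i<N}\gamma^i$ for cumulative rewards and $N\eta$ for multiplicative rewards. For average rewards they differ by at most $\eta$, for every $N$.

**Remark 1.** If $X$ has interior, small abstractions need a random initial state. The function $\mathbb P_x(s_1=1)$ is analytic, is less than one, and tends to one at infinity. It therefore takes an interval of values on $X$. Points that share a deterministic initial state have values within $\eta$ of each other, which forces at least $c/\eta$ states.

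### 3.3 Problem Statement

**Problem Statement.** Under Assumption 1, determine whether partitions give non-trivial bounds at all horizons. Then bound the least number $m(\eta)$ of states of a sound traffic abstraction of width at most $\eta$.

## 4 IMCs Built on Partitions

Let $\mathcal P$ be a finite partition of $\mathbb R^n$ into Borel cells of any shape, bounded or not. Its tightest IMC has states $(S,s)$, labelled $s$, and
$$\check P((S,s),(S',s'))=\inf_{x\in S}T_{s'}(x,S'),\qquad\hat P((S,s),(S',s'))=\sup_{x\in S}T_{s'}(x,S').$$
It starts in the cell containing $x$. It is sound, because the true law of the next abstract state, given the earlier ones, is an average of feasible rows.

Let $\underline\tau_N(\mathcal P,x)$ be its lower bound on the expected average of $s_1,\dots,s_N$. The trivial bound is $1$. Relaxing the intervals or making a cell absorbing, as in [1], can only decrease $\underline\tau_N$.

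**Theorem 4.1.** *Let Assumption 1 hold.*

*(i) If the controller is not deadbeat, there is $C>1$ such that every partition with $m$ cells satisfies*
$$\underline\tau_N(\mathcal P,x)\le1+C\,N^{-C^{-m}}\qquad\text{for all }x\text{ and }N.$$

*(ii) There is $c>0$ such that, for each $N\ge3$, some partition with $O(\log\log N)$ cells has $\underline\tau_N\ge1+c$ on $X$. If the controller is deadbeat, one partition with at most $n+1$ cells achieves this for all $N$.*

*Proof Sketch.* Finitely many cells must leave a large gap among their outer radii. The cells beyond this gap form a trap, in which the adversary triggers at every check. Conversely, geometrically growing shells push every adversary towards the origin. The full proof is in Appendix 9.2. ∎

By (ii) and soundness, the true expected average is always at least $1+c$. By (i), without deadbeat control, the bound from any fixed partition tends to $1$. A bound of $1+c$ at horizon $N$ then needs $\Omega(\log\log N)$ cells.

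**Remark 2.** The adversary in (i) picks one point in each cell and uses that point's true transition probabilities. Hence (i) also holds when intervals are replaced by any ambiguity sets that contain the true rows.

## 5 IMCs Built on Noisy Measurements

### 5.1 Simulating the Traffic from Noisy Measurements

By (1), the vector $\mathbf e=(e_1,\dots,e_{\bar k-1})$ has law $\mathcal N(Hx,\Xi)$, for fixed matrices $H$ and $\Xi\succ0$. It determines $\tau$. Fix a large integer $L$, and put
$$J=\max\{1,\|H^\top\Xi^{-1}H\|_2\},\quad\delta=\frac1{9JL^2},\quad\bar H=\begin{bmatrix}H\\I\end{bmatrix},\quad\Omega_t=\begin{bmatrix}\Xi&0\\0&(3t+3)\delta I\end{bmatrix}.$$
For $0\le t<L$ we have $(3t+2)(3t+3)J\delta\le1$. This gives $(3t+2)\delta\,\bar H^\top\Omega_t^{-1}\bar H\preceq I$, and hence
$$\Omega_t-(3t+2)\delta\,\bar H\bar H^\top\succeq0.$$
For large $L$, also $\Sigma-(3t+3)\delta MM^\top\succeq0$.

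We define the *extended process* as follows. It starts from $x_0=y_0=x$, $t_0=0$ and a dummy label $s_0=\bar k$. The *age* $t_i$ is reset to zero at each timeout, and otherwise increases by one. If $t=t_i<L$:

1. Draw $\hat y_i\sim\mathcal N(y_i,2\delta I)$.
2. Draw $(\mathbf e,u)\sim\mathcal N\big(\bar H\hat y_i,\ \Omega_t-(3t+2)\delta\bar H\bar H^\top\big)$. Let $s=s_{i+1}$ be the intersampling time determined by $\mathbf e$.
3. If $s<\bar k$, set $y_{i+1}=u+e_s$ and $x_{i+1}=x_i+e_s$. Otherwise, draw
$$x_{i+1}=y_{i+1}\sim\mathcal N\big(Mu+Fe_{\bar k-1},\ \Sigma-(3t+3)\delta MM^\top\big).$$

If $t_i\ge L$, draw $(x_{i+1},s_{i+1})$ from the true kernel at $x_i$, and set $y_{i+1}=x_{i+1}$. Observe that, for $t_i<L$, the pair $(y_{i+1},s_{i+1})$ is produced without access to $x_i$.

**Lemma 5.1.** *For every $x\in\mathbb R^n$, the sequence $(x_i,s_i)$ of the extended process has law $\mathbb P_x$. Given $(x_k,s_k)_{k\le i}$ with $t_i<L$, we have $y_i\sim\mathcal N(x_i,3t_i\delta I)$.*

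*Proof.* We use induction, conditioning on $(x_k,s_k)_{k\le i}$. The case $t_i\ge L$ is immediate. For $t=t_i<L$, we have $\hat y_i\sim\mathcal N(x_i,(3t+2)\delta I)$, so $(\mathbf e,u)\sim\mathcal N(\bar Hx_i,\Omega_t)$. Thus $\mathbf e$ has its true law, and $u-x_i\sim\mathcal N(0,(3t+3)\delta I)$ is independent of it.

If $s<\bar k$, then $x_{i+1}$ agrees with (2), and $y_{i+1}-x_{i+1}=u-x_i$. If $s=\bar k$, then given $\mathbf e$ we have $x_{i+1}\sim\mathcal N(Mx_i+Fe_{\bar k-1},\Sigma)$, again as in (2). ∎

### 5.2 Passing through a Lattice

Let $\theta=e^{-L}$, $\Delta=\sqrt{\delta/L}$ and $\mathbb G=\Delta\mathbb Z^n$. For $g\in\mathbb G$, define
$$a(y,g)=(1-\theta)\Delta^n\mathcal N(g|y,\delta I).$$

**Lemma 5.2.** *For large $L$, there is a function $\vartheta$ with values in $[\theta/2,2\theta]$ such that*
$$\sum_{g\in\mathbb G}a(y,g)\,\mathcal N(\hat y|g,\delta I)=(1-\vartheta(y,\hat y))\,\mathcal N(\hat y|y,2\delta I).\tag{4}$$
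*Moreover, $\sum_{\|g-y\|>r}a(y,g)\le Ce^{-cr^2}$.*

*Proof.* For $v\ge\delta/2$ and any $z$, Poisson summation gives
$$\Big|\sum_g\Delta^n\mathcal N(g|z,vI)-1\Big|\le\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-\pi^2L|k|^2}\le\theta/2.$$
Now (4) follows from the identity
$$\mathcal N(g|y,\delta I)\,\mathcal N(\hat y|g,\delta I)=\mathcal N(\hat y|y,2\delta I)\,\mathcal N\big(g\,\big|\,\tfrac{y+\hat y}2,\tfrac\delta2I\big).$$
The tail bound follows from $\mathcal N(g|y,\delta I)=2^{n/2}e^{-|g-y|^2/(4\delta)}\mathcal N(g|y,2\delta I)$ and $\delta\le1$. ∎

When $t_i<L$, we attach to step 1 a *mark* $G_i\in\mathbb G\cup\{*\}$, using fresh randomness. Given $(y_i,\hat y_i)$, it equals $*$ with probability $\vartheta(y_i,\hat y_i)$, and it equals $g$ with probability
$$a(y_i,g)\,\mathcal N(\hat y_i|g,\delta I)\big/\mathcal N(\hat y_i|y_i,2\delta I).$$
The marks do not influence the extended process. Conditionally on everything that precedes step 1,
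$$\mathbb P(G_i=g)=a(y_i,g),\qquad\text{and given }G_i=g,\quad\hat y_i\sim\mathcal N(g,\delta I).\tag{5}$$

### 5.3 Constructing the IMC

Let $r_*=C_*\sqrt L$, for a large constant $C_*$. The IMC has two kinds of states, each labelled by its last coordinate $s\in\{1,\dots,\bar k\}$:

- *lattice states* $(g,t,s)$, with $g\in\mathbb G$, $\|g\|\le r_*$ and $0\le t<L$;
- *lost states* $(*,s)$.

In the extended process, put $q_i=(G_i,t_i,s_i)$ if this is a lattice state, and $q_i=(*,s_i)$ otherwise. Let $\beta(y,t,s)$ be the law of $q_i$ given $(y_i,t_i,s_i)=(y,t,s)$. It puts mass $a(y,g)$ on each lattice state $(g,t,s)$, and the rest on $(*,s)$. We set $\iota(x)=\beta(x,0,\bar k)$.

At a lattice state $q=(g,t,s)$, draw $\hat y\sim\mathcal N(g,\delta I)$ and carry out steps 2 and 3, obtaining $(y',t',s')$. Set
$$\check P(q,\cdot)=\hat P(q,\cdot)=\mathrm E[\beta(y',t',s')].\tag{6}$$
Let $U$ be the uniform law on $2\Phi$, and let $\nu=\int\beta(z,0,\bar k)\,U(dz)$. At a lost state, set
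$$\check P(q,\cdot)=c_0\nu,\qquad\hat P(q,\cdot)=1.\tag{7}$$
The constant $c_0>0$ is independent of $L$, and is specified in Appendix 9.1. Thus only $\bar k$ rows are uncertain. The lost states replace the absorbing state of [1], but no adversary can keep the run in them.

**Theorem 5.3.** *Let Assumption 1 hold. For all large $L$, the IMC (6)–(7) is a sound traffic abstraction with $O(L^{2n+1})$ states and width at most $e^{-cL}$. Consequently,*
$$m(\eta)=O\big(\log^{2n+1}(1/\eta)\big)\qquad\text{as }\eta\to0.$$

*Proof Sketch.* The rows (6) are exact by (5). The rows (7) are valid because the state has Gaussian tails conditionally on *any* past traffic. Under any adversary, the run restarts often, and after a restart it is exponentially unlikely to get lost. The full proof is in Appendix 9.1. ∎

### 5.4 Computing the Transition Probabilities

Fix a lattice state $q$ and a next label $s'$. Let $Y$ be the Gaussian expression for $y'$ that step 3 uses for the outcome $s'$, plus an independent $\mathcal N(0,\delta I)$ variable. Then $(\mathbf e,Y)$ is jointly Gaussian. Writing $p_Y$ for the density of $Y$, each lattice successor has probability
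$$\check P(q,(g',t',s'))=(1-\theta)\Delta^n\,p_Y(g')\,\mathbb P(\tau=s'\mid Y=g').$$
The last factor is a Gaussian integral over $\Phi^{\bar k-1}$ if $s'=\bar k$. Otherwise, it is the difference of Gaussian integrals over $\Phi^{s'-1}$ and $\Phi^{s'}$. These are integrals of the kind used in [1], but no optimization over cells is needed.

## 6 A Lower Bound on the Number of States

Let $\tilde M=\Sigma^{-1/2}M\Sigma^{1/2}$.

**Theorem 6.1.** *There is a Lebesgue-null set $\mathcal E\subset\mathbb R^{n\times n}$ with the following property. Let Assumption 1 hold, let $X$ have non-empty interior, and let $\tilde M\notin\mathcal E$. Then, for almost every $\epsilon>0$, there is $c>0$ such that, for all small $\eta$,*
$$m(\eta)\ge c\left(\frac{\log(1/\eta)}{(\log\log(1/\eta))^2}\right)^n.$$

*Proof Sketch.* An abstraction with $m$ states places the probabilities of all short patterns, as functions of $x$, near an $m$-dimensional space. As $\epsilon\to0$, suitably scaled pattern probabilities become Gaussian functions. A 2-adic argument shows that these are generically linearly independent. Analyticity makes the independence quantitative for almost all parameters. The full proof is in Appendix 9.3. ∎

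If $\int_0^1e^{At}dt\,B$ has rank $n$, then $K\mapsto\tilde M$ is an affine surjection. In that case $\tilde M\notin\mathcal E$ for almost every gain $K$.

## 7 Examples

First, consider $d\zeta=-bx\,dt+dW$ with $0<b<2$, so that $M=1-b$. For $b=1$, two cells certify a non-trivial average intersampling time at all horizons. For every other $b$, no finite partition does. For every $b$, however, $O(\log^3(1/\eta))$ states give width $\eta$. For almost every $b$ and $\epsilon$, at least $\log^{1-o(1)}(1/\eta)$ states are necessary.

Next, consider the planar system of [1, Section 6], with time rescaled by its checking period $0.006$. The eigenvalues of $M$ are approximately $0.988$ and $0.982$. Thus no enlargement or refinement of the partition certifies a non-trivial long-run average, whereas Theorem 5.3 gives accuracy $\eta$ with $O(\log^5(1/\eta))$ states. This comparison is asymptotic: we have neither optimized the constants nor implemented the construction.

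## 8 Conclusion

For stable stochastic linear PETC with Lebesgue sampling, finite partitions certify a non-trivial long-run average intersampling time only under deadbeat control. Noisy measurements remove this restriction and need only polylogarithmically many states. For generic systems, the exponent of the logarithm lies between $n$ and $2n+1$. Its exact value remains open, and our results do not cover rewards that depend on the state measurements.

## 9 Appendix

### 9.1 Technical Lemmas and Proof of Theorem 5.3

**Lemma 9.1.** *For each compact set $\mathcal K$ there is $c_{\mathcal K}\in(0,1)$ such that, for all $x\in\mathcal K$ and all $s$,*
$$T_s(x,2\Phi)\ge c_{\mathcal K},\qquad T_{\bar k}(x,\cdot)\ge c_{\mathcal K}U.$$

*Proof.* The density of $(e_1,\dots,e_{s-1},x+e_s)$ is bounded below on $\Phi^{s-1}\times2\Phi$, uniformly in $x\in\mathcal K$. For $s=\bar k$, the last coordinate is unconstrained. For $s<\bar k$, it must avoid $x+\Phi$, which covers at most half of $2\Phi$. ∎

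Part (iii) of the next lemma uses a drift argument of a kind familiar from filter stability [16].

**Lemma 9.2.** *The following hold.*

*(i) $T$ has an invariant law, and under $\mathbb P_x$ the law of $x_k$ is within $C(1+\|x\|)\kappa^k$ of it.*

*(ii) $\mathbb P_x(s_1,\dots,s_k<\bar k)\le C(1+\|x\|)\kappa^k$.*

*(iii) For all $x\in X$, all $i$ and all words $w$ of length $i$,*
$$\mathbb P_x(\|x_i\|>r\mid s_1\cdots s_i=w)\le Ce^{-cr^2}.$$

*Proof.* (i) Harris' theorem [15] gives convergence at rate $C(1+V(x))\kappa^k$ provided that $V\ge0$, $TV\le\rho V+b$ with $\rho<1$, and $T$ dominates a fixed non-zero measure on each sublevel set of $V$. By (3) and Lemma 9.1, this applies with $V(x)=\|x\|$ and $b=\mathrm EZ$.

(ii) Let $r=2b/(1-\rho)$. Let $p>0$ be a lower bound on the timeout probability for $\|x\|\le r$. Put $h=p/(2b)$ and $V=1+h\|x\|$. Then
$$(T-T_{\bar k})V(x)\le\begin{cases}1-p/2+h\rho\|x\|,&\|x\|\le r,\\1+h\frac{1+\rho}2\|x\|,&\|x\|>r.\end{cases}$$
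Both expressions are at most $\kappa V(x)$, for some $\kappa<1$. Iterating gives the claim.

(iii) Let $V=e^{h\|x\|^2}$, with $h>0$ small. Since $(\rho\|x\|+Z)^2\le\rho\|x\|^2+Z^2/(1-\rho)$, we have $TV\le CV^\rho$. Put $c_1=c_{2\Phi}$. There are then a compact $\mathcal K\supseteq X$ and a constant $b'$ with
$$TV\le\tfrac{c_1}2V+b'\mathbf 1_{\mathcal K}.$$
Let $\mu_j(\cdot)=\mathbb P_x(x_j\in\cdot,\ s_1\cdots s_j=w_1\cdots w_j)$. Since $T_s\le T$,
$$\mu_i(V)\le(c_1/2)^iV(x)+b'\sum_{j<i}(c_1/2)^{i-1-j}\mu_j(\mathcal K).$$
Paths that go from $\mathcal K$ to $2\Phi$ and stay there give
$$\mu_i(\mathbb R^n)\ge\mu_j(\mathcal K)\,c_{\mathcal K}\,c_1^{i-1-j}\qquad(j<i).$$
As $\mu_0(\mathcal K)=1$, we obtain $\mu_i(V)/\mu_i(\mathbb R^n)\le(V(x)+2b')/c_{\mathcal K}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 5.3.** *Size.* We have $r_*/\Delta=O(L^2)$, so there are $O(L\cdot L^{2n})$ states.

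*Soundness.* Consider the extended process from $x\in X$. We show that the law of $q_{i+1}$, given $q_i$ and $s_1\cdots s_i=w$, is feasible. At a lattice state it equals (6), by (5). This remains true when we condition on all of $q_0,\dots,q_i$.

For lost states, use Lemma 9.2(iii) to choose a compact $\mathcal K$ with $\mathbb P_x(x_i\in\mathcal K\mid w)\ge1/2$ for all $w$ and all $x\in X$. Set $c_0=c_{\mathcal K}/12$. Since $y_{i+1}=x_{i+1}$ at a timeout, Lemmas 5.1 and 9.1 give
$$\mathbb P(q_{i+1}=\cdot\mid w)\ge6c_0\nu.\tag{8}$$
The word $w$ determines $t_i$. If $t_i\ge L$, then $q_i$ is surely lost, and (8) suffices.

Suppose that $t_i<L$. By Lemmas 9.2(iii), 5.1 and 5.2, respectively, $x_i$, $y_i-x_i$ and $G_i-y_i$ have uniformly Gaussian tails given $w$. Hence, for large $C_*$,
$$\mathbb P(q_i\text{ lost}\mid w)\le2\theta+Ce^{-cr_*^2}\le3\theta.$$
On the other hand, $G_i=*$ has probability at least $\theta/2$ given the whole extended process and all other marks. By (8),
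$$\mathbb P(q_i\text{ lost},\ q_{i+1}=\cdot\mid w)\ge\tfrac\theta2\cdot6c_0\nu.$$
The ratio is at least $c_0\nu$, as (7) requires.

Let the adversary use these conditional laws, with $w$ the output so far, and any feasible row on null events. This is the usual mimicking construction [17]. By induction, $(\tilde s_1,\dots,\tilde s_i,q_i)$ has the same law as $(s_1,\dots,s_i,q_i)$ in the extended process. Lemma 5.1 now gives soundness.

*Width.* Fix any adversary. We generate its run as follows. At lattice states, carry out the experiment that defines (6). At lost states, toss a coin with probability $c_0$ of heads. On heads, draw $z\sim U$ and then the next state from $\beta(z,0,\bar k)$. On tails, use the normalized remainder of the adversary's row.

A *restart from $z$* occurs whenever a state is drawn from $\beta(z,0,\bar k)$. This happens at time zero, on heads, and at a timeout out of a lattice state. Call a restart *good* if $\|z\|\le r':=(1+\rho)r_*/2$. For large $L$, we have three facts.

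(a) *Restarts are frequent.* Within $L$ steps, the run either restarts or visits a lost state, since otherwise its age keeps increasing. So each block of $L+1$ steps contains a restart with conditional probability at least $c_0$. With $N_0=L(L+1)$, a given stretch of $N_0$ steps has no restart with probability at most $(1-c_0)^L$.

(b) *Restarts are rarely bad.* Restarts from $X\cup2\Phi$ are good. At a timeout out of $(g,t,s)$,
$$\|z\|\le\rho r_*+C+\|u-g\|+\|\xi'\|,$$
where $\xi'$ is the noise of step 3. Without conditioning on the timeout, $u-g$ and $\xi'$ are centred Gaussians with bounded covariances. Thus each step produces a bad restart with probability at most $e^{-cL}$.

(c) *After a good restart from $z$, the law of the next $k$ outputs is within $ke^{-cL}$ of that of the traffic from $z$.* The run can be coupled with the extended process from $z$ until it is first lost. It therefore suffices to show that this extended process has $\mathbb P(q_i\text{ lost})\le e^{-cL}$ for every $i$.

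By (3), $\|x_i\|\le r'+\sum_{l<i}\rho^lZ_l$, where the $Z_l$ are copies of $Z$. The sum has Gaussian tails, uniformly in $i$. Lemma 9.2(ii), applied at time $i-L$, gives $\mathbb P(t_i\ge L)\le C(1+r_*)\kappa^L$. The mark is $*$ with probability at most $2\theta$. Since $r_*-r'=(1-\rho)r_*/2$, Lemmas 5.1 and 5.2 show that it is a lattice point of norm above $r_*$ with probability at most $Ce^{-cr_*^2}$. This proves (c).

Now consider the window $j+1,\dots,j+N$. If $j\le2N_0$, apply (c) at time zero. The window's law is then within $(2N_0+N)e^{-cL}$ of the true one.

If $j>2N_0$, take the first restart after time $j-2N_0$. By (a) and (b), it occurs by time $j-N_0$ and is good, except with probability $(1-c_0)^L+N_0e^{-cL}$. Condition on its time and its point $z$. By (c) and Lemma 9.2(i), the window's law is within
$$(2N_0+N)e^{-cL}+C(1+r_*)\kappa^{N_0}$$
of the stationary law of $N$ intersampling times. The true window's law is within $C\kappa^{N_0}$ of that same law.

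After decreasing $c$, every adversary's window law is therefore within $\frac N2e^{-cL}$ of the true one. This proves the bound on the width. ∎

### 9.2 Proof of Theorem 4.1

**Part (i).** Choose a unit vector $v\in\mathbb C^n$ with $v^*M=\mu v^*$, $\mu\ne0$ and $\operatorname{Re}v\ne0$. By stability, $\mu\ne1$. Put $p(x)=|v^*x|$. We have
$$v^*e_1=(\mu-1)v^*x+v^*\xi_1,\qquad v^*(x+e_1)=\mu v^*x+v^*\xi_1.$$
For $r\ge r_0:=\max\{1,\sqrt n\,\epsilon\}$, let $E_r$ be the event that both numbers exceed $r$ in modulus. On $E_r$, we have $\tau=1$ and $p(x')>r$.

The event $E_r$ holds whenever the non-degenerate Gaussian $\operatorname{Re}(v^*\xi_1)$ avoids two intervals of length $2r$. These leave at least length $2r$ free in $[-3r,3r]$. Hence, for some $C_1$,
$$\mathbb P_x(E_r)\ge e^{-C_1r^2}\qquad\text{for every }x.\tag{9}$$
Let $b=\min\{|\mu|,|1-\mu|\}$ and $\Lambda\ge2/b$. If $p(x)>\Lambda r$, then $E_r$ holds whenever $|v^*\xi_1|\le b\Lambda r/2$. So, for a large fixed $\Lambda$,
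$$\mathbb P_x(E_r)\ge1-e^{-2C_1r^2}\qquad\text{if }p(x)>\Lambda r.\tag{10}$$

Define $r_1\ge0$ by $C_1r_1^2\Lambda^{2m}=\frac12\log N$, and put $a_1=e^{-C_1r_1^2}=N^{-1/(2\Lambda^{2m})}$. It suffices to show that $\underline\tau_N\le1+Ca_1$. This is trivial if $r_1<r_0$, so assume $r_1\ge r_0$.

Among the $m+1$ intervals $(r_1\Lambda^i,r_1\Lambda^{i+1}]$, $0\le i\le m$, one contains none of the numbers $\sup_Sp$, $S\in\mathcal P$. Call it $(r,\Lambda r]$, and let $a=e^{-C_1r^2}\in[N^{-1/2},a_1]$. Call a cell *outer* if $\sup_Sp>\Lambda r$. Every point with $p>r$ lies in an outer cell.

Choose a point $x_S$ in each cell, with $p(x_S)>\Lambda r$ if $S$ is outer. Let the adversary always use the true row at $x_S$. Let $b_i$ be the probability that the cell at time $i$ is not outer. By (9) and (10),
$$b_{i+1}\le(1-a)b_i+a^2,\qquad\mathbb P(\tilde s_{i+1}\ne1)\le b_i+a^2.$$
Thus $b_i\le(1-a)^i+a$, and
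$$\underline\tau_N\le1+(\bar k-1)\Big(\frac1{Na}+2a\Big)\le1+3(\bar k-1)a_1.$$

**Part (ii).** Let $\lambda=2/(1+\rho)$, so that $\lambda>1$ and $\rho\lambda<1$. For a new, large constant $r_0$, put $r_i=r_0\lambda^i$. Take the cells
$$S_0=\{\|x\|\le r_0\},\qquad S_i=\{r_{i-1}<\|x\|\le r_i\}\ \ (1\le i\le l),\qquad S_{l+1}=\{\|x\|>r_l\}.$$
By (3), for $j\le l$ and $i\ge\max\{j,1\}$, every transition from $S_j$ to $(S_i,s)$ has upper bound at most $p_i:=Ce^{-cr_{i-1}^2}$. Choose $r_0$ so that $S_0\supseteq X\cup2\Phi$ and $\bar k\sum_{i\ge1}ip_i\le1/2$. Then choose $l=O(\log\log N)$ so that $N\bar kp_{l+1}\le1/2$.

Under any adversary, the expected change of the cell index is at most $1/2$ in $S_0$, at most $-1/2$ in $S_1,\dots,S_l$, and at most $0$ in $S_{l+1}$. The index starts at zero and is non-negative. So, before time $N$, the expected number of visits to $S_0$ is at least that to $S_1\cup\dots\cup S_l$. The run reaches $S_{l+1}$ with probability at most $1/2$, so $S_0$ is visited at least $N/4$ times in expectation. By Lemma 9.1, each visit is followed by the label $\bar k$ with probability at least $c_{S_0}$. Hence $\underline\tau_N\ge1+c_{S_0}/4$.

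If $M^n=0$, let the index of $x$ be the least $j\in\{0,\dots,n\}$ with $\|M^jx\|\le(n+1-j)r_0$. Partition $\mathbb R^n$ by this index. By (3), a positive index decreases unless $Z>r_0$. Choose $r_0$ so that $\bar kn^2\,\mathbb P(Z>r_0)\le1/2$ and $S_0\supseteq X\cup2\Phi$. Under any adversary, the expected change of the index is then at most $-1/2$ outside $S_0$, and at most $n$ inside. The same argument gives $\underline\tau_N\ge1+c_{S_0}/(2n+1)$ for all $N$. ∎

### 9.3 Proof of Theorem 6.1

We use three classical facts. In the first two, $\mathcal B\subset\mathbb R^k$ is a cube and $P$ is a real polynomial of degree at most $N\ge1$.

- **(F1)** [18] For $E\subseteq\mathcal B$ of positive measure, $\sup_{\mathcal B}|P|\le(4k\operatorname{vol}\mathcal B/\operatorname{vol}E)^N\sup_E|P|$.
- **(F2)** Every coefficient of $P$ has modulus at most $C_{\mathcal B}^N\sup_{\mathcal B}|P|$. This is Bernstein's growth inequality in each variable, followed by Cauchy's estimate.
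- **(F3)** (Cartan; [19, Lecture 11]) Let $f$ be entire with $f(0)=1$, and let $0<t<1$. For $|z|\le r$, outside discs whose radii sum to at most $tr$,
$$\log|f(z)|\ge-C\log(2/t)\,\log\max_{|z'|\le2er}|f(z')|.$$

For $j\ge1$, let $d=2^j$, $\ell=nj$ and $p=d^n$. There are $p$ words $w\in\{1,2\}^\ell$ and $p$ multi-indices $\alpha\in\{0,\dots,d-1\}^n$. Let $k(w)$ count the letters $2$ in $w$, and put
$$f_w(x,\epsilon)=(2\epsilon)^{-nk(w)}\,\mathbb P_x(s_1\cdots s_\ell=w).$$

**Lemma 9.3.** *Each $f_w$ extends to an entire function of $(x,\epsilon)$. For $|\epsilon|\le r$,*
$$|f_w(x,\epsilon)|\le\exp\big(C_r\,\ell(\ell+|x|)^2\big).\tag{11}$$
*In the coordinates $\tilde x=\Sigma^{-1/2}x$, we have $f_w(x,0)=c_we^{-\tilde x^\top Q_w\tilde x/2}$. Here $c_w\ge C^{-\ell}$, $Q_\emptyset=0$, and*
$$Q_{sw}=\tilde M^\top Q_w(I+Q_w)^{-1}\tilde M+(s-1)(\tilde M-I)^\top(\tilde M-I).\tag{12}$$

*Proof.* Let $\langle\cdot\rangle_u$ denote the average over $u\in[-1,1]^n$. Define
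$$\mathcal G_vf(x)=\int\mathcal N(z|Mx+v,\Sigma)f(z)\,dz,\qquad\mathcal H_vf(x)=(2\epsilon)^n\big\langle\mathcal N(\epsilon u|Dx+v,\Sigma)f(x+\epsilon u)\big\rangle_u.$$
Starting from $f_\emptyset=1$, equations (1)–(2) give
$$f_{1w}=(\mathcal G_0-\mathcal H_0)f_w,\qquad f_{2w}=\big\langle\mathcal N(\epsilon u|Dx,\Sigma)\,(\mathcal G_{\epsilon Fu}-\mathbf 1_{\bar k>2}\mathcal H_{\epsilon Fu})f_w\big\rangle_u.$$
These formulas make sense for complex $(x,\epsilon)$, and
$$|\mathcal N(a+\mathrm ib|0,\Sigma)|=\mathcal N(a|0,\Sigma)\,e^{b^\top\Sigma^{-1}b/2}.$$
Let $\Gamma_k(y)$ be the supremum of $|f_w|$ over words of length $k$, $|\operatorname{Im}x|_\infty\le y$ and $|\epsilon|\le r$. Then $\Gamma_k(y)\le e^{C_r(1+y)^2}\Gamma_{k-1}(y+r)$, which gives (11). The integrals converge locally uniformly, so the extensions are entire.

At $\epsilon=0$, the recursion becomes $f_{1w}=\mathcal G_0f_w$ and $f_{2w}=\mathcal N(0|Dx,\Sigma)\,\mathcal G_0f_w$. Gaussian integration gives (12), with a factor $\det(I+Q_w)^{-1/2}$ at each step. By (12), the matrices $Q_w$ are positive semidefinite and uniformly bounded. Hence $c_w\ge C^{-\ell}$. ∎

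From now on, derivatives are taken in $\tilde x$. Define the $p\times p$ matrix and the determinant
$$\mathcal D_j(\epsilon)=\big[\partial^{2\alpha}f_w(0,\epsilon)\big]_{w,\alpha},\qquad E_j(\tilde M)=\det\big[\partial^{2\alpha}e^{-\tilde x^\top Q_w\tilde x/2}\big|_{\tilde x=0}\big]_{w,\alpha}.$$
The next proof uses a Newton basis in the spirit of Bhargava's $P$-orderings [20].

**Lemma 9.4.** *The rational function $E_j$ is not identically zero.*

*Proof.* Take $\tilde M=\operatorname{diag}(\mu_1,\dots,\mu_n)$. Then $Q_w=\operatorname{diag}(\varphi_w(\mu_i))$, where
$$\varphi_\emptyset=0,\qquad\varphi_{sw}(\mu)=\frac{\mu^2\varphi_w(\mu)}{1+\varphi_w(\mu)}+(s-1)(1-\mu)^2.$$
Up to non-zero column factors, the entries of the determinant are $\prod_i\varphi_w(\mu_i)^{\alpha_i}$.

Every $\varphi_w$ is regular at $0$, with $\varphi_{sw}(0)=s-1$. Moreover,
$$\varphi_{sw}-\varphi_{sw'}=\frac{\mu^2(\varphi_w-\varphi_{w'})}{(1+\varphi_w)(1+\varphi_{w'})}.$$
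So, for distinct words of equal length, $\varphi_w-\varphi_{w'}$ vanishes at $0$ to order exactly twice the length of their longest common prefix.

We prove by induction on $r$ that, for every prefix $v$,
$$\det\Big[\prod_{i\le r}\varphi_{vw}(\mu_i)^{\alpha_i}\Big]_{w\in\{1,2\}^{rj},\ \alpha\in\{0,\dots,d-1\}^r}\not\equiv0.$$
The case $r=0$ is trivial. For $r\ge1$, identify $w$ with the integer $a=\sum_i(w_i-1)2^{i-1}$, and write $\psi_a=\varphi_{vw}(\mu_r)$. Let $\mathrm v_2$ be the 2-adic valuation, and $|v|$ the length of $v$. For $a\ne b$, the order of $\psi_a-\psi_b$ at zero is $2|v|+2\mathrm v_2(a-b)$.

By unitriangular column operations, replace each power $\psi_a^k$ by $\prod_{0\le b<k}(\psi_a-\psi_b)$. This product is zero for $a<k$. Otherwise, its order is
$$2k|v|+2\mathrm v_2(k!)+2\mathrm v_2\Big(\binom ak\Big).$$
Divide the columns with $\alpha_r=k$ by $\mu_r^{2k|v|+2\mathrm v_2(k!)}$, and set $\mu_r=0$. The product becomes a constant, which is non-zero exactly when $\binom ak$ is odd.

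By Lucas' theorem, $\binom ak\equiv\binom{a\bmod d}k\pmod2$ for $k<d$. Grouping rows by $a\bmod d$ and columns by $k$ therefore makes the matrix block triangular. In a diagonal block, the first $j$ letters of $w$ are fixed. Up to non-zero row factors, that block is the matrix for $r-1$ with a longer prefix, so it is non-singular by induction. Finally, take $r=n$ and $v=\emptyset$. ∎

**Lemma 9.5.** *There is a null set $\mathcal E$ such that, if $\tilde M\notin\mathcal E$, then for almost every $\epsilon>0$ and all large $j$,*
$$|\det\mathcal D_j(\epsilon)|\ge e^{-pdj^2}.$$

*Proof.* The matrix $Q_w$ is the Schur complement obtained by eliminating $z_1,\dots,z_\ell$ from the quadratic form
$$\sum_{i=1}^\ell\Big(|z_i-\tilde Mz_{i-1}|^2+(w_i-1)|(\tilde M-I)z_{i-1}|^2\Big).$$
Let $b_w$ be the determinant of the eliminated block. That block is positive definite, so $0<b_w\le C^\ell$ by Hadamard's inequality. Both $b_w$ and the entries of $b_wQ_w$ are integer polynomials in $\tilde M$, of degree at most $2n\ell+2$.

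Each entry of the matrix defining $E_j$ is an integer polynomial of degree at most $nd$ in the entries of $Q_w$. Hence $P_j=E_j\prod_wb_w^{nd}$ is an integer polynomial of degree at most $N_j=Cpdj$. By Lemma 9.4, it has a coefficient of modulus at least one.

By (F1) and (F2), for any fixed cube $\mathcal B$ and a suitable constant $C$, the subset of $\mathcal B$ where $|P_j|\le(Cj^2)^{-N_j}$ has volume at most $j^{-2}\operatorname{vol}\mathcal B$. Apply the Borel–Cantelli lemma on countably many cubes covering $\mathbb R^{n\times n}$. Outside a null set $\mathcal E$, for all large $j$,
$$|\det\mathcal D_j(0)|=|P_j|\prod_wc_wb_w^{-nd}\ge e^{-Cpdj\log j}.$$

By (11) and Cauchy's estimate, for $\epsilon$ in any fixed disc, the entries of $\mathcal D_j(\epsilon)$ are at most $(2\alpha)!\,e^{C\ell^3}\le e^{Cdj}$ in modulus. So $|\det\mathcal D_j(\epsilon)|\le e^{Cpdj}$ there. Apply (F3) to $\det\mathcal D_j(\epsilon)/\det\mathcal D_j(0)$, with $t=j^{-2}$. Outside a subset of $(0,r)$ of length at most $2rj^{-2}$,
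$$|\det\mathcal D_j(\epsilon)|\ge e^{-Cpdj\log^2j}.$$
A second use of the Borel–Cantelli lemma, for each integer $r$, proves the claim. ∎

**Proof of Theorem 6.1.** Fix $\tilde M$ and $\epsilon$ as in Lemma 9.5, and let $j$ be large. Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $\mathcal D_j(\epsilon)$. We have $\sigma_1\le e^{Cdj}$ and
$$e^{-pdj^2}\le\sigma_1^{p/2}\,\sigma_{p/2}^{p/2}.$$
Thus $\sigma_{p/2}\ge e^{-3dj^2}$. So there is a subspace $\mathcal V\subset\mathbb R^p$ of dimension $p/2$ with the following property. For each unit vector $v\in\mathcal V$, the function $f=\sum_wv_wf_w$ has a Taylor coefficient at zero, of degree at most $2nd$, whose modulus is at least $e^{-4dj^2}$.

Consider a sound abstraction of width at most $\eta$, with fewer than $p/2$ states. Choose one feasible row at each state. Let $h_w(q)$ be the probability that the resulting Markov chain, started at $q$, outputs $w$ first. By soundness and the bound on the width,
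$$|\mathbb P_x(s_1\cdots s_\ell=w)-\iota(x)^\top h_w|\le\ell\eta\qquad(x\in X).$$
By counting dimensions, some unit $v\in\mathcal V$ satisfies $\sum_wv_w(2\epsilon)^{-nk(w)}h_w=0$. The corresponding $f$ satisfies
$$\sup_X|f|\le e^{Cj}\eta.\tag{13}$$

In the coordinates $\tilde x$, the set $X$ contains a cube $\mathcal B$. Let $P$ be the Taylor polynomial of $f$ at zero, of degree $k=20dj$. By (11), $|f(t\tilde x)|\le e^{Cdj}$ for $\tilde x\in\mathcal B$ and complex $|t|\le\sqrt d$. Cauchy's estimate in $t$ gives
$$\sup_{\mathcal B}|f-P|\le e^{Cdj}d^{-k/2}\le e^{-6dj^2}.$$
Combining this with (13) and (F2), we obtain
$$e^{-4dj^2}\le C_{\mathcal B}^{20dj}\big(e^{Cj}\eta+e^{-6dj^2}\big).$$
For large $j$, this forces $\eta\ge e^{-5dj^2}$.

Given a small $\eta$, take the largest $j$ with $5\cdot2^jj^2<\log(1/\eta)$. Then $m(\eta)\ge d^n/2$, and $d\ge c\log(1/\eta)/(\log\log(1/\eta))^2$. ∎
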